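\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}
\title{Gambling and Mixtures of R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a gambler's utility is the logarithm of a power mean of order below one, then her optimal utility in a horse race is known to be a fairness term plus a R\'enyi divergence.
This result is extended to a family of utility functions indexed by probability measures, and the family is shown to be complete: among the logarithmic certainty equivalents that are quasiconcave and respect stochastic dominance, it consists of exactly those whose optimal value adds up over independent finite races.
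Without quasiconcavity, an additive optimal value is still a mixture of optimal values for power means, even with side information and several lotteries.
For one lottery, additivity over all races with side information singles out the power means themselves.
\end{abstract}

\section{Introduction}

In a race among $m$ horses, let horse $i$ win with probability $p_i>0$ and pay $o_i>0$ per unit staked.
A gambler who divides her capital according to the probability vector $b$ sees it multiplied by $S \triangleq b_X o_X$, where $X$ is the winner.

Kelly \cite{Kelly} maximized $\E[\log S]$.
Bleuler, Lapidoth, and Pfister maximized
\begin{equation}
U_\beta(S) \triangleq \frac{1}{\beta}\log \E[S^\beta]
\end{equation}
and proved \cite[Theorem~1]{BLP} that, for nonzero $\beta<1$,
\begin{equation}
U_\beta(S) = \log c + D_{\frac{1}{1-\beta}}(p\|r) - D_{1-\beta}(g^{(\beta)}\|b). \label{eq:blp}
\end{equation}
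Here $c \triangleq (\sum_i 1/o_i)^{-1}$ and $r_i \triangleq c/o_i$ describe the odds, $D_\alpha$ is the R\'enyi divergence, and $g^{(\beta)}$ is the optimal bet.
Besides identifying this bet, \eqref{eq:blp} shows that the optimal utility is additive over independent races.
A race thus has a value that does not depend on which other races are on offer.

We ask which gamblers enjoy a theorem of this kind, without assuming that they maximize an expected utility.
For a probability measure $\nu$ on $[-\infty,1]$, define
\begin{equation}
U_\nu(S) \triangleq \sup\biggl\{\int U_\beta(S_\beta)\dd\nu : \int S_\beta \dd\nu \le S\biggr\}, \label{eq:defunu}
\end{equation}
where the integrals are over $\beta$.
This is the utility of a syndicate that shares its winnings among members with different attitudes to risk.
Three cases illustrate its range:
\begin{enumerate}[a)]
\item A point mass at $\beta$ gives $U_\beta$.
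\item Mass $\lambda$ at $0$ and mass $1-\lambda$ at $-\infty$ give the optimal utility $\log c+\lambda D(p\|r)$.
The optimal bet is the fractional Kelly bet $\lambda p+(1-\lambda)r$.
\item As $\nu$ varies, every mixture of the divergences $D_\alpha(p\|r)$, $\alpha\in[0,\infty]$, occurs as the optimal utility at fair odds.
\end{enumerate}

Theorem~\ref{thm:split} extends \eqref{eq:blp} to $U_\nu$.
Our main result, Theorem~\ref{thm:converse}, shows that the extension is final: the $U_\nu$ are the only quasiconcave, stochastically monotone logarithmic certainty equivalents with an additive optimal value.
It rests on Theorems~\ref{thm:dominance} and~\ref{thm:rates}, which need no concavity and allow for side information and several lotteries.
The former shows that a race which is strictly better than another for all power means is, when repeated often enough, at least as good for every monotone gambler.
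The latter determines all additive growth rates.
Theorem~\ref{thm:side} characterizes the $U_\beta$ by additivity under side information, and Proposition~\ref{prop:cash} treats partial investment.

Earlier extensions of \eqref{eq:blp} keep the power utility and change the game.
They cover side information \cite{BLP,BLPjournal}, unknown winning probabilities \cite{BLPjournal}, quantum betting \cite{DS}, and several lotteries on one race \cite{DHT}.
Related formulas hold for composite hypotheses \cite{LRR} and for target returns \cite{ARO}.
Theorem~\ref{thm:rates} is also a converse to the value formula of Ducuara, Haapasalo, and Takakura \cite{DHT}: their values, together with the risk-seeking and limiting cases, generate all additive ones.

Two ideas are borrowed.
The first is the construction \eqref{eq:defunu}, which is Eisenberg's aggregation of homogeneous utilities \cite{Eisenberg}; see also \cite{SU}.
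With it, Theorem~\ref{thm:split} is the easy direction.
The second is the route from dominance in large samples to an integral representation, due to Mu, Pomatto, Strack, and Tamuz.
They characterized the additive divergences that satisfy the data-processing inequality \cite{MPSTdiv} and the monotone statistics that are additive over independent sums \cite{MPSTstat}.
We have neither hypothesis: additivity is imposed only after optimizing the bet, and the optimal value may violate data processing.
For fixed gambles, with no bet to choose, results like Theorem~\ref{thm:dominance} are due to Aubrun and Nechita \cite{AN} and to Fritz \cite{Fritz}.

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} and the Appendix prove them.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base two, measures are Borel, and random variables live on finite probability spaces from which null outcomes have been removed.
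For a positive probability vector $g$ and a nonnegative vector $a$, not necessarily normalized, let
\begin{equation}
D_\alpha(g\|a) \triangleq \frac{1}{\alpha-1}\log\sum_i g_i^\alpha a_i^{1-\alpha},
\end{equation}
with the orders $0$, $1$, and $\infty$ defined by limits \cite{vEH}, and let $D\triangleq D_1$.
Likewise, $U_{-\infty}(S)\triangleq\log\min S$, $U_0(S)\triangleq\E[\log S]$, and $U_\infty(S)\triangleq\log\max S$.

For $\beta\in[-\infty,1)$ and $\alpha=1/(1-\beta)$, let $g^{(\beta)}$ be the probability vector proportional to $p_i^\alpha r_i^{1-\alpha}$.
Let $g^{(1)}$ be its limit as $\beta\uparrow1$.
For $\beta\in[-\infty,1]$ and nonnegative $a$, we have
\begin{equation}
U_\beta(a_Xo_X)=\log c+D_{\frac1{1-\beta}}(p\|r)-\Delta_\beta(a), \label{eq:single}
\end{equation}
where $\Delta_\beta(a)\triangleq D_{1-\beta}(g^{(\beta)}\|a)$ for $\beta<1$, and
\begin{equation}
\Delta_1(a)\triangleq\log\max_i p_io_i-\log\sum_i a_ip_io_i.
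\end{equation}
This is \eqref{eq:blp} after rescaling $a$, and it is immediate for $\beta\in\{-\infty,0,1\}$.
Note that $\Delta_\beta(ta)=\Delta_\beta(a)-\log t$.
On probability vectors, $\Delta_\beta$ is nonnegative and vanishes at $g^{(\beta)}$; for $\beta<1$, it vanishes nowhere else.

In \eqref{eq:defunu}, $S$ is nonnegative, and the $S_\beta$ are nonnegative random variables on the same space that depend measurably on $\beta$.
We call a feasible family a \emph{sharing} of $S$.
The objective is well defined in $[-\infty,\infty)$, because $U_\beta(S_\beta)\le\log\E[S_\beta]\le\E[S_\beta]$.

Write $S\succeq T$ if $\Pr[S\ge t]\ge\Pr[T\ge t]$ for all $t$.
A \emph{utility function} is a real-valued map $\Phi$ on positive random variables such that
\begin{enumerate}
\item $\Phi(S)\ge\Phi(T)$ whenever $S\succeq T$, and
\item $\Phi(s)=\log s$ for every constant $s>0$.
\end{enumerate}
Thus $2^{\Phi(S)}$ is the certainty equivalent of $S$, and it depends only on the law of $S$.
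No continuity is assumed.
We call $\Phi$ \emph{quasiconcave} if diversification does no harm, that is, if
\begin{equation}
\Phi(\lambda S+(1-\lambda)T)\ge\min\{\Phi(S),\Phi(T)\}
\end{equation}
for all jointly distributed $S,T$ and all $\lambda\in[0,1]$.

The \emph{value} $V_\Phi(A)$ of a race $A=(p,o)$ is the supremum of $\Phi(S)$ over all strategies with positive entries.
We abbreviate $V_{U_\beta}$ to $V_\beta$.
For $U_\beta$ and $U_\nu$, admitting zero entries does not change the supremum, since spreading a fraction $\epsilon$ of the capital over all horses costs at most $-\log(1-\epsilon)$.

In the product race $A\otimes B$, the horses are pairs, and both the probabilities and the odds multiply.
Betting on it amounts to betting on $A$, seeing the winner, and reinvesting in $B$.
The $n$-fold product of $A$ is $A^n$.
A function $G$ of races is \emph{additive} if $G(A\otimes B)=G(A)+G(B)$ for all $A$ and $B$.

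\section{Results}
\label{sec:results}

We begin with the races of the introduction.

\begin{Theorem}
\label{thm:split}
Let $\nu$ be a probability measure on $[-\infty,1]$.
Then $U_\nu$ is a concave utility function, and for every race and every probability vector $b$,
\begin{equation}
U_\nu(S)=\log c+\int D_{\frac1{1-\beta}}(p\|r)\dd\nu-\Delta_\nu(b), \label{eq:split}
\end{equation}
where, with $(a_\beta)$ ranging over measurable families of nonnegative vectors,
\begin{equation}
\Delta_\nu(b)\triangleq\inf\biggl\{\int\Delta_\beta(a_\beta)\dd\nu:\int a_\beta\dd\nu\le b\biggr\}. \label{eq:defdelta}
\end{equation}
The term $\Delta_\nu(b)$ is nonnegative and vanishes at
\begin{equation}
g^{(\nu)}\triangleq\int g^{(\beta)}\dd\nu.
\end{equation}
If $\nu(\{1\})=0$, then $g^{(\nu)}$ is the only optimal strategy.
\end{Theorem}

Although the third term is defined by an optimization, it is enclosed by ordinary R\'enyi divergences:

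\begin{Proposition}
\label{prop:sandwich}
If $\nu$ is concentrated on $[\beta_1,\beta_2]$, where $-\infty\le\beta_1\le0\le\beta_2<1$, then
\begin{equation}
D_{1-\beta_2}(g^{(\nu)}\|b)\le\Delta_\nu(b)\le D_{1-\beta_1}(g^{(\nu)}\|b).
\end{equation}
\end{Proposition}

For the converse, let $F$ denote the fair coin, that is, the race with $p=(\frac12,\frac12)$ and $o=(2,2)$.

\begin{Theorem}
\label{thm:converse}
Let $\Phi$ be a utility function.
\begin{enumerate}
\item \label{clm:qc} $\Phi$ is quasiconcave and $V_\Phi$ is additive if and only if $\Phi=U_\nu$ for a probability measure $\nu$ on $[-\infty,1]$.
This measure is unique.
\item \label{clm:coin} Suppose only that $V_\Phi$ is additive and that $V_\Phi(F)=0$.
Then there is a unique probability measure $\nu$ on $[-\infty,1]$ such that, for all races,
\begin{equation}
V_\Phi(p,o)=\log c+\int D_{\frac1{1-\beta}}(p\|r)\dd\nu. \label{eq:valuenu}
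\end{equation}
Moreover, $\Phi\le U_\nu$.
If $\nu(\{1\})=0$, then $g^{(\nu)}$ is the unique maximizer of $\Phi$ among the positive strategies.
\end{enumerate}
\end{Theorem}

In particular, suppose that a quasiconcave utility function splits into an additive function of the race minus a penalty whose infimum over the bets is zero.
Then this splitting is \eqref{eq:split} for some $\nu$.

We now enlarge the model to that of \cite{DHT}.
Fix the number $d\ge1$ of lotteries.
A \emph{general race} consists of a PMF $p$ of a pair $(X,Y)$ on a finite set $\set X\times\set Y$, possibly with zeros, and of odds $o_1,\ldots,o_d\colon\set X\to\reals_{>0}$.
The gambler sees $Y$, uses one conditional PMF $b_k$ in each lottery, and obtains the vector $S$ with components
\begin{equation}
S_k\triangleq b_k(X|Y)\,o_k(X).
\end{equation}
A general race is \emph{plain} if $|\set Y|=1$ and $p$ is positive.
In a product race, the gambler sees the side information of both factors.

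For vectors, $S\succeq T$ means that $\Pr[S\in\set U]\ge\Pr[T\in\set U]$ for every set $\set U$ that is upward closed in the componentwise order.
Utility functions and values are defined as before, with the normalization $\Phi(s,\ldots,s)=\log s$.

Let $\Theta$ be the compact set of pairs $\theta=(w,\beta)$, where $w\in\reals^d$ is a probability vector and $\beta\in[-\infty,\infty]$.
Let $V_\theta$ be the value of the utility function
\begin{equation}
U_\theta(S)\triangleq U_\beta\Bigl(\prod\nolimits_k S_k^{w_k}\Bigr).
\end{equation}
An explicit formula is given in \eqref{eq:explicit}.
For fair odds and finite nonzero $\beta<1$, it is the conditional R\'enyi divergence of \cite{BLP} if $d=1$, and a multiple of the multivariate one of \cite{DHT} in general.

\begin{Theorem}
\label{thm:dominance}
Let $A$ and $B$ be general races with $V_\theta(A)>V_\theta(B)$ for all $\theta\in\Theta$.
Then, for all sufficiently large $n$, there is a positive strategy for $A^n$ whose wealth $S$ satisfies $S\succeq T$ for the wealth $T$ of every positive strategy for $B^n$.
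\end{Theorem}

The condition is sharp up to ties, since the conclusion for a single $n$ implies $V_\theta(A)\ge V_\theta(B)$ for all $\theta$.

\begin{Theorem}
\label{thm:rates}
Let $\set R$ be the class of all general races or the class of all plain races, with $d$ lotteries.
For $G\colon\set R\to\reals$, the following are equivalent:
\begin{enumerate}
\item \label{clm:rate} $G$ is additive, and some utility function $\Phi$ satisfies $\frac1nV_\Phi(A^n)\to G(A)$ for all $A\in\set R$.
\item \label{clm:mix} For some probability measure $\nu$ on $\Theta$,
\begin{equation}
G(A)=\int V_\theta(A)\dd\nu(\theta),\qquad A\in\set R. \label{eq:rates}
\end{equation}
\end{enumerate}
In particular, every additive value has the form \eqref{eq:rates}.
If $d=1$, then $\nu$ is unique.
\end{Theorem}

For plain races with $d=1$, the only terms beyond those in \eqref{eq:valuenu} are $V_\beta=\log\max_i p_i^{1/\beta}o_i$ with $\beta>1$.
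They can be positive when $p=r$ and $c=1$, so they are not divergences.
By Theorem~\ref{thm:rates}, every mixture that involves them is a growth rate.
We do not determine which of these mixtures are also exact values $V_\Phi$ on the plain races.

With side information and one lottery, the exact question has a complete answer, and no concavity is needed:

\begin{Theorem}
\label{thm:side}
Let $d=1$, and let $\Phi$ be a utility function.
Then $V_\Phi$ is additive on all general races if and only if $\Phi=U_\beta$ for some $\beta\in[-\infty,\infty]$.
\end{Theorem}

Finally, we return to the races of the introduction and let the gambler keep a fraction $b_0$ in cash, so that $S_0\triangleq b_0+b_Xo_X$.
If $c\ge1$, then the bet $r$ is at least as good as cash.
For $c<1$, the threshold rule known for expected utilities \cite{Kelly,BLP,Long} carries over to $U_\nu$.

\begin{Proposition}
\label{prop:cash}
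Let $c<1$, and let $\nu$ be a probability measure on $[-\infty,1]$.
Choose $\Gamma>0$ so that the numbers $\tilde r_i\triangleq\min\{1/o_i,\,p_i/\Gamma\}$ sum to one.
Let $\tilde g$ and $\tilde\Delta$ denote $g^{(\nu)}$ and $\Delta_\nu$ for the odds $1/\tilde r_i$.
Then every probability vector $(b_0,\ldots,b_m)$ satisfies
\begin{equation}
U_\nu(S_0)=\int D_{\frac1{1-\beta}}(p\|\tilde r)\dd\nu-\tilde\Delta(\tilde b), \label{eq:cash}
\end{equation}
where $\tilde b_i\triangleq\tilde r_i(b_0+b_io_i)$.
The term $\tilde\Delta(\tilde b)$ is nonnegative, and it vanishes for $b_0=\min_i\tilde g_i/\tilde r_i$ and $b_i=\tilde g_i-b_0\tilde r_i$.
\end{Proposition}

\section{Proofs}
\label{sec:proofs}

The proof of Theorem~\ref{thm:converse} uses Theorem~\ref{thm:rates}, whose proof depends only on Lemma~\ref{lem:profile} and Theorem~\ref{thm:dominance}.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
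Let $S$ and $T$ be defined on $\Omega$ and $\Omega'$, with $T\succeq S$.
Couple the two spaces so that $T\ge S$.
If $(S_\beta)$ is a sharing of $S$, then the conditional expectations $T_\beta\triangleq\E[S_\beta\,|\,\omega']$ form a sharing of $T$.
Since $\beta\le1$, Jensen's inequality gives $U_\beta(T_\beta)\ge U_\beta(S_\beta)$.
Hence $U_\nu(T)\ge U_\nu(S)$.
In particular, $U_\nu$ does not depend on the underlying space.

Every sharing of a constant $s$ satisfies
\begin{equation}
\int U_\beta(S_\beta)\dd\nu\le\int\log\E[S_\beta]\dd\nu\le\log s,
\end{equation}
with equality for $S_\beta=s$.
So $U_\nu$ is a utility function.
It is concave because each $U_\beta$ with $\beta\le1$ is concave and the constraint in \eqref{eq:defunu} is linear.

The sharings of $b_Xo_X$ are the families $a_{\beta,X}\,o_X$ with $\int a_\beta\dd\nu\le b$.
Integrating \eqref{eq:single} and optimizing therefore gives \eqref{eq:split}.

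Consider a feasible family in \eqref{eq:defdelta} with a finite objective, and put $t_\beta\triangleq\sum_i a_{\beta,i}$.
Then $t_\beta>0$ almost everywhere and $\int t_\beta\dd\nu\le1$.
With $\psi(t)\triangleq(t-1-\ln t)/\ln2$, it follows that
\begin{equation}
\int\Delta_\beta(a_\beta)\dd\nu\ge\int\bigl[\Delta_\beta(a_\beta/t_\beta)+\psi(t_\beta)\bigr]\dd\nu. \label{eq:psi}
\end{equation}
Both terms in the bracket are nonnegative, so $\Delta_\nu(b)\ge0$.
The choice $a_\beta=g^{(\beta)}$ shows that $\Delta_\nu(g^{(\nu)})=0$.

If $\nu(\{1\})=0$, we prove more than uniqueness: for probability vectors $b^1,b^2,\ldots$,
\begin{equation}
\Delta_\nu(b^j)\to0\quad\Longrightarrow\quad b^j\to g^{(\nu)}. \label{eq:stable}
\end{equation}
By compactness, we may assume that $b^j$ converges to some $b$.
Choose families $(a^j_\beta)$ that are feasible for $b^j$ and whose objectives tend to zero.
Along a subsequence, both terms in the bracket in \eqref{eq:psi} tend to zero for almost every $\beta$.
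For such $\beta<1$, we get $t^j_\beta\to1$ and $a^j_\beta/t^j_\beta\to g^{(\beta)}$, since $g^{(\beta)}$ is the only zero of the lower semicontinuous function $\Delta_\beta$ on the simplex.
Fatou's lemma yields $g^{(\nu)}\le b$.
Both are probability vectors, so they are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
The quantity $D_\gamma(g\|a)$ is the logarithm of the power mean of order $\gamma-1$ of $g_i/a_i$ under $g$.
It is thus nondecreasing in $\gamma$ and nonincreasing in $a$.
For $0<\gamma\le1$ it is jointly convex in $(g,a)$, by the concavity of $g_i^\gamma a_i^{1-\gamma}$ if $\gamma<1$ and by the log-sum inequality if $\gamma=1$.
So every feasible family satisfies
\begin{align}
\int\Delta_\beta(a_\beta)\dd\nu&\ge\int D_{1-\beta_2}(g^{(\beta)}\|a_\beta)\dd\nu\\
&\ge D_{1-\beta_2}(g^{(\nu)}\|b).
\end{align}

The upper bound is infinite unless $b$ is positive.
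In that case, take $a_{\beta,i}=g^{(\beta)}_ib_i/g^{(\nu)}_i$.
Monotonicity in the order gives
\begin{equation}
\Delta_\beta(a_\beta)\le\frac1{|\beta_1|}\log\sum_i g_i^{(\beta)}\bigl(g_i^{(\nu)}/b_i\bigr)^{|\beta_1|},
\end{equation}
read as a limit if $\beta_1\in\{-\infty,0\}$.
The right side is concave in $g^{(\beta)}$, so its integral is at most $D_{1-\beta_1}(g^{(\nu)}\|b)$.
\end{proof}

The next lemma is a form of the classical duality between direct and indirect utility.
For a positive vector $S$, viewed as a random variable under a positive probability vector $p$, define
\begin{equation}
\Phi^*(S)\triangleq\inf\Bigl\{V_\Phi(p,o):\sum\nolimits_i S_i/o_i\le1\Bigr\}.
\end{equation}

\begin{Lemma}
\label{lem:recover}
Every utility function satisfies $\Phi\le\Phi^*$.
Equality holds if $\Phi$ is quasiconcave and $V_\Phi(p,\lambda o)=V_\Phi(p,o)+\log\lambda$ for all races and all $\lambda>0$.
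\end{Lemma}

\begin{proof}
If $\sum_iS_i/o_i\le1$, then some positive strategy pays at least $S$, which proves the inequality.

Under the additional hypotheses, the set
\begin{equation}
\set T\triangleq\{T\in\reals_{>0}^m:\Phi(T)>\Phi(S)\}
\end{equation}
is nonempty and convex, and it does not contain $S$.
So there is a vector $q\ne0$ with $q\cdot T\ge q\cdot S$ for all $T\in\set T$.
Since $\set T$ is upward closed, $q\ge0$, and we may normalize to $q\cdot S=1$.
For $\epsilon\in(0,1)$, define odds by
\begin{equation}
\frac1{o_i}\triangleq(1-\epsilon)q_i+\frac{\epsilon}{mS_i},
\end{equation}
so that $\sum_iS_i/o_i=1$.
Every wealth $T$ attainable at the odds $(1-\epsilon)^2o$ satisfies $q\cdot T\le1-\epsilon$ and hence lies outside $\set T$.
Therefore
\begin{equation}
\Phi^*(S)\le V_\Phi(p,o)\le\Phi(S)-2\log(1-\epsilon),
\end{equation}
and we let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
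We start with Claim~\ref{clm:coin}.
By Theorem~\ref{thm:rates}, $V_\Phi=\int V_\beta\dd\nu$ for a unique $\nu$ on $[-\infty,\infty]$.
The value $V_\beta(F)$ is zero for $\beta\le1$ and equals $1-1/\beta>0$ for $\beta>1$.
So $\nu$ is concentrated on $[-\infty,1]$, and \eqref{eq:valuenu} follows from \eqref{eq:single}.
By Theorem~\ref{thm:split}, $V_\Phi=V_{U_\nu}$.
Lemma~\ref{lem:recover}, applied to $\Phi$ and to $U_\nu$, now gives
\begin{equation}
\Phi\le\Phi^*=U_\nu^*=U_\nu. \label{eq:chain}
\end{equation}

Let $\nu(\{1\})=0$, so that $g^{(\nu)}$ is positive.
By \eqref{eq:chain} and Theorem~\ref{thm:split}, no other strategy can attain $V_\Phi$.
To see that $g^{(\nu)}$ does, fix $\lambda\in(0,1)$ and take a maximizing sequence $b^j$ for $\Phi$ in the race $(p,\lambda o)$.
Scaling the odds does not affect $\Delta_\nu$, and \eqref{eq:chain} forces $\Delta_\nu(b^j)\to0$.
By \eqref{eq:stable}, eventually $\lambda b^j\le g^{(\nu)}$.
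Monotonicity yields
\begin{equation}
\Phi\bigl(g^{(\nu)}_Xo_X\bigr)\ge V_\Phi(p,o)+\log\lambda,
\end{equation}
and we let $\lambda\uparrow1$.

We turn to Claim~\ref{clm:qc}.
By Theorem~\ref{thm:split}, $U_\nu$ is concave, and its value is additive because $\log c$ and the R\'enyi divergences are.
Conversely, let $\Phi$ be quasiconcave with an additive value.
For a positive bet on $F$, the variables $S$ and $2-S$ have the same law and average to one, so $\Phi(S)\le\Phi(1)=0$.
The even bet gives $S=1$, so $V_\Phi(F)=0$ and Claim~\ref{clm:coin} applies.
By \eqref{eq:valuenu} and Lemma~\ref{lem:recover}, equality holds in \eqref{eq:chain}.
The measure is unique because $V_\Phi$ determines it.
\end{proof}

For a general race and a PMF $Q$ on the support of $p$, let $W(Q)\in\reals^d$ be the vector of Kelly growth rates
\begin{equation}
W_k(Q)\triangleq\E_Q\bigl[\log\bigl(Q(X|Y)\,o_k(X)\bigr)\bigr].
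\end{equation}
Both $W(Q)$ and $D(Q\|p)$ are continuous on this compact set of PMFs.
We shall use the minimax theorem \cite{Sion}: supremum and infimum may be exchanged for a continuous concave--convex function on a product of two convex sets, one of which is compact.

\begin{Lemma}
\label{lem:profile}
The value $V_\theta(A)$ is additive in $A$ and continuous in $\theta\in\Theta$.
It equals $w\cdot W(p)$ if $\beta=0$.
Otherwise, with $1/{\pm\infty}=0$,
\begin{equation}
V_\theta(A)=\begin{cases}
\max_Q\bigl\{w\cdot W(Q)-\frac1\beta D(Q\|p)\bigr\},&\beta>0,\\[0.5ex]
\min_Q\bigl\{w\cdot W(Q)-\frac1\beta D(Q\|p)\bigr\},&\beta<0.
\end{cases} \label{eq:variational}
\end{equation}
\end{Lemma}

\begin{proof}
For fixed $Q$, the supremum of $\sum_kw_k\E_Q[\log S_k]$ over the positive strategies is $w\cdot W(Q)$.
This settles $\beta=0$.
By the Gibbs variational principle, $U_\theta(S)$ is the maximum (if $\beta>0$) or the minimum (if $\beta<0$) over $Q$ of
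\begin{equation}
\sum_kw_k\E_Q[\log S_k]-\frac1\beta D(Q\|p).
\end{equation}
For $\beta>0$, we exchange two suprema.
For $\beta<0$, the expression is concave in the strategy and convex in $Q$, and the minimax theorem applies.
This proves \eqref{eq:variational}, and with it continuity where $\beta\ne0$.

Comparing an optimal $Q$ in \eqref{eq:variational} with $p$ shows that $D(Q\|p)=O(|\beta|)$ uniformly in $w$, and that $V_\theta(A)$ lies between $w\cdot W(p)$ and $w\cdot W(Q)$.
Continuity at $\beta=0$ follows.

Because $\prod_kb_k^{w_k}\le\sum_kw_kb_k$, nothing is lost by using the same bet in all lotteries.
So $V_\theta(A)$ is the one-lottery value for the odds $o_w\triangleq\prod_ko_k^{w_k}$.
By \cite[Theorem~6]{BLP}, and by \cite[Proposition~3]{BLP} applied for each $y$, this value is
\begin{equation}
V_\theta(A)=\frac1\beta\log\sum_y\bigl\|p(\cdot,y)\,o_w(\cdot)^\beta\bigr\|_\alpha \label{eq:explicit}
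\end{equation}
for finite nonzero $\beta$.
Here $\|f\|_\alpha\triangleq(\sum_xf(x)^\alpha)^{1/\alpha}$ with $\alpha=1/(1-\beta)$ if $\beta<1$, and $\|f\|_\alpha\triangleq\max_xf(x)$ if $\beta\ge1$.
The right side of \eqref{eq:explicit} is additive, and the remaining $\beta$ follow by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dominance}]
See the Appendix.
\end{proof}

Let $C_a$ be the race with one horse and all odds equal to $2^a$.
Its value is $a$ for every utility function, and $A\otimes C_a$ is $A$ with its odds multiplied by $2^a$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Assume Claim~\ref{clm:mix}.
Then $G$ is additive by Lemma~\ref{lem:profile}.
The utility function $\Phi\triangleq\int U_\theta\dd\nu$ satisfies $V_\Phi(A^n)\le nG(A)$.
For $\epsilon>0$, apply Theorem~\ref{thm:dominance} to $A\otimes C_\epsilon$ and $A$.
For large $n$, it provides a single strategy for $A^n$ with $U_\theta(S)+n\epsilon\ge nV_\theta(A)$ for all $\theta$.
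Hence $V_\Phi(A^n)\ge n(G(A)-\epsilon)$, which proves Claim~\ref{clm:rate}.

Now assume Claim~\ref{clm:rate}, and write $f_A$ for the continuous function $\theta\mapsto V_\theta(A)$.
We have $G(C_a)=a$.
If $f_A\ge f_B$, then Theorem~\ref{thm:dominance}, applied to $A\otimes C_\epsilon$ and $B$, gives $G(A)+\epsilon\ge G(B)$ for every $\epsilon>0$.
Thus
\begin{equation}
f_A\ge f_B\quad\Longrightarrow\quad G(A)\ge G(B). \label{eq:monotone}
\end{equation}

The functions $(f_A-f_B)/j$, with $A,B\in\set R$ and $j$ a positive integer, form a vector space $\set L$ over the rationals that contains all real constants.
On $\set L$, define
\begin{equation}
\Lambda\Bigl(\frac{f_A-f_B}{j}\Bigr)\triangleq\frac{G(A)-G(B)}{j}.
\end{equation}
If $(f_A-f_B)/j\ge(f_{A'}-f_{B'})/\ell$, then \eqref{eq:monotone}, applied to $A^\ell\otimes(B')^j$ and $(A')^j\otimes B^\ell$, gives the same inequality for $G$.
So $\Lambda$ is well defined and monotone.
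It is linear over the rationals and maps each constant to itself, whence $|\Lambda(f)|\le\max|f|$.

Consequently, $\Lambda$ extends by continuity to a real-linear functional of norm one on the closure of $\set L$.
By the Hahn--Banach theorem, it extends with the same norm to all continuous functions on $\Theta$.
By the Riesz representation theorem, the extension is given by a signed measure $\nu$ of total variation one.
Its total mass is $\Lambda(1)=1$, so $\nu$ is a probability measure, and \eqref{eq:rates} holds.

For uniqueness, let $d=1$ and fix $\beta_0\in\reals$.
For positive integers $t$, let $A_t$ be the plain two-horse race with
\begin{equation}
p_1/p_2=2^{-t\beta_0},\qquad o=(2^t,1), \label{eq:test}
\end{equation}
and let $A_t'$ be the same race with the odds of the first horse doubled.
The difference $V_\beta(A_t')-V_\beta(A_t)$ lies in $[0,1]$.
As $t\to\infty$, it tends to one if $\beta>\beta_0$ and to zero if $\beta<\beta_0$.
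For finite nonzero $\beta$, this follows from \eqref{eq:explicit}, where the two entries for $A_t$ have the ratio $2^{t(\beta-\beta_0)}$.
For the other $\beta$, it follows from $V_0=\sum_ip_i\log(p_io_i)$, $V_{-\infty}=\log c$, and $V_\infty=\log\max_io_i$.
By dominated convergence,
\begin{equation}
\nu\bigl((\beta_0,\infty]\bigr)=\lim_{t\to\infty}\bigl(G(A_t')-G(A_t)\bigr)
\end{equation}
unless $\beta_0$ is one of the countably many atoms of $\nu$.
So $G$ determines $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Sufficiency is part of Lemma~\ref{lem:profile}.
For necessity, Theorem~\ref{thm:rates} gives $V_\Phi=\int V_\beta\dd\nu$ on all general races.

Given a positive random variable $T$, let $A$ be the race with $X=Y=T$ and $o(x)=x$.
Every strategy pays at most $T$, and for each $\epsilon>0$ some positive strategy pays at least $2^{-\epsilon}T$.
Hence $V_\beta(A)=U_\beta(T)$ and
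\begin{equation}
V_\Phi(A)\le\Phi(T)\le V_\Phi(A\otimes C_\epsilon)=V_\Phi(A)+\epsilon.
\end{equation}
It follows that $\Phi=\int U_\beta\dd\nu$.

Suppose that $\nu$ is not a point mass.
Choose $\beta_0\in\reals$ with positive mass strictly on each side of it, and consider the race $A_t$ of \eqref{eq:test}.
Along a maximizing sequence of strategies for $\Phi$, the nonnegative functions $\beta\mapsto V_\beta(A_t)-U_\beta(S)$ tend to zero in $L^1(\nu)$.
Pass to a subsequence along which they tend to zero almost everywhere and the strategies converge, say to $b(t)$.
Each $U_\beta$ is continuous in the strategy as a map into $[-\infty,\infty)$, so $b(t)$ maximizes $U_\beta$ for almost every $\beta$.

Since $t$ ranges over a countable set, there are $\beta_1<\beta_0<\beta_2$ such that $b(t)$ maximizes both $U_{\beta_1}$ and $U_{\beta_2}$ for all $t$.
For finite $\beta<1$, however, the optimal stakes on the two horses have the ratio $2^{t(\beta-\beta_0)/(1-\beta)}$.
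For $\beta=-\infty$, the ratio is $2^{-t}$.
For $\beta\ge1$, everything must be staked on the first horse if $\beta>\beta_0$ and on the second if $\beta<\beta_0$.
So the first component of $b(t)$ tends both to zero and to one, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cash}]
A suitable $\Gamma$ exists because $\sum_i\tilde r_i$ moves continuously from $1/c>1$ to zero as $\Gamma$ grows.
We have $S_0=\tilde b_X/\tilde r_X$, and $\sum_i\tilde b_i\le1$ because $\tilde r_io_i\le1$.
The proofs of \eqref{eq:split} and \eqref{eq:psi} use only that the entries of the bet are nonnegative and sum to at most one.
They therefore give \eqref{eq:cash} and $\tilde\Delta(\tilde b)\ge0$.

The proposed strategy is a probability vector, and it suffices to show that it yields $\tilde b=\tilde g$.
If $\tilde r_i=1/o_i$, then $\tilde b_i=b_0\tilde r_i+b_i=\tilde g_i$.
Otherwise, $p_i/\tilde r_i$ takes its smallest possible value $\Gamma$.
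Since $\tilde g_i/\tilde r_i$ is a nondecreasing function of $p_i/\tilde r_i$, it then equals $b_0$.
So $b_i=0$, and again $\tilde b_i=\tilde g_i$.
\end{proof}

\appendix

Inequalities between vectors are componentwise, and a scalar is added to a vector by adding it to every component.
For a positive strategy on $n$ races with wealth $S$, let $Z_S\triangleq\frac1n\log S\in\reals^d$.

For a general race $A$, let $\mu_A\triangleq W(p)$, and let $\set K_A$ be the convex hull of the points $(D(Q\|p),W(Q))$, which is compact.
For $z\in\reals^d$, define, with $\min\emptyset=\infty$,
\begin{align}
I_A^+(z)&\triangleq\min\{e:(e,v)\in\set K_A,\ v\ge z\},\\
I_A^-(z)&\triangleq\min\{e:(e,v)\in\set K_A,\ v\le z\}.
\end{align}
The only point of $\set K_A$ with $e=0$ is $(0,\mu_A)$.
Hence
\begin{equation}
I_A^+(z)=0\Leftrightarrow z\le\mu_A,\qquad I_A^-(z)=0\Leftrightarrow z\ge\mu_A. \label{eq:zero}
\end{equation}
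We can write $I_A^\pm(z)$ as the minimum over $\set K_A$ of the supremum of $e+\lambda\cdot(z-v)$ over the vectors $\lambda$ with $\pm\lambda\ge0$.
Applying the minimax theorem, substituting $\lambda=\beta w$, and using \eqref{eq:variational}, we obtain
\begin{equation}
I_A^\pm(z)=\sup_{w,\ 0<\pm\beta<\infty}\beta\bigl(w\cdot z-V_{w,\beta}(A)\bigr). \label{eq:legendre}
\end{equation}
(The term $\lambda=0$ contributes zero, which is the limit as $\beta\to0$.)

\begin{Lemma}
\label{lem:tails}
Let $z\in\reals^d$ and $\delta,\epsilon>0$.
For all sufficiently large $n$, the following hold:
\begin{enumerate}
\item If $I_A^+(z)<\infty$, then some positive strategy for $A^n$ has $\Pr[Z_S\ge z-\delta]\ge2^{-n(I_A^+(z)+\epsilon)}$.
\item If $I_A^-(z)<\infty$, then every positive strategy for $A^n$ has $\Pr[Z_S\le z+\delta]\ge2^{-n(I_A^-(z)+\epsilon)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write a point that attains the relevant minimum as a finite convex combination
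\begin{equation}
(e,v)=\sum_j\lambda_j\bigl(D(Q_j\|p),W(Q_j)\bigr).
\end{equation}
Let $\bar Q$ be a product PMF that uses $Q_j$ in $\lambda_jn+O(1)$ of the $n$ coordinates, and put $S_k^*\triangleq\bar Q(X^n|Y^n)\prod_\ell o_k(X_\ell)$.
By the weak law of large numbers, $\frac1n\log S^*\to v$ and $\frac1n\log(\bar Q/p^n)\to e$ in $\bar Q$-probability.
By the second limit, for large $n$ every event of $\bar Q$-probability at least $\frac12$ has $p^n$-probability at least
\begin{equation}
\tfrac14\,2^{-n(e+\epsilon/2)}\ge2^{-n(e+\epsilon)}.
\end{equation}
It remains to check that the two events in the lemma have $\bar Q$-probability at least $\frac12$.

For the first claim, bet in every lottery the average of $\bar Q(\cdot|Y^n)$, chosen arbitrarily where it is undefined, and the uniform PMF.
Then $S\ge S^*/2$, and $\bar Q[Z_S\ge z-\delta]\to1$ because $v\ge z$.

For the second claim, every strategy satisfies $\E_{\bar Q}[S_k/S_k^*]\le1$ for each $k$.
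Markov's inequality and the union bound give $\bar Q[S\le4d\,S^*]\ge\frac34$.
Because $v\le z$, we get $\bar Q[Z_S\le z+\delta]\ge\frac12$ beyond some $n$ that does not depend on the strategy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dominance}]
By Lemma~\ref{lem:profile} and compactness, $V_\theta(A)-V_\theta(B)$ is bounded away from zero.

\emph{Step 1: A finite grid.}
Call a strategy \emph{padded} if each of its bets is at least half the uniform PMF.
The hypothesis remains true when $B$ is replaced by $B\otimes C_\epsilon$ for a small $\epsilon>0$.
For large $n$, the resulting factor $2^{n\epsilon}$ makes up for averaging a strategy with the uniform one.
After this replacement, it therefore suffices to dominate the padded strategies for $B^n$.

Fix $\delta>0$ with $V_\theta(A)\ge V_\theta(B)+4\delta$ for all $\theta$.
There is a multiple $L$ of $\delta$, independent of $n$, such that every padded strategy for $A^n$ or $B^n$ has $Z\in[-L,L]^d$.
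Let $\set G\triangleq(\delta\mathbb Z\cap[-L,L])^d$ and $N\triangleq|\set G|$.

\emph{Step 2: Comparing exponents.}
Let $\mu\triangleq\mu_B+\delta$.
Taking $\beta=0$ and unit vectors $w$ shows that $\mu_A\ge\mu+3\delta$.
Fix $z\in\set G$, and for finite nonzero $\beta$ put
\begin{align}
h_A(\theta)&\triangleq\beta\bigl(w\cdot z+2\delta-V_\theta(A)\bigr),\\
h_B(\theta)&\triangleq\beta\bigl(w\cdot z-\delta-V_\theta(B)\bigr).
\end{align}
Then $h_B\ge h_A+|\beta|\delta$ for $\beta>0$, and $h_A\ge h_B+|\beta|\delta$ for $\beta<0$.
By \eqref{eq:legendre},
\begin{align}
I_B^+(z-\delta)&\ge I_A^+(z+2\delta), \label{eq:plus}\\
I_A^-(z+2\delta)&\ge I_B^-(z-\delta). \label{eq:minus}
\end{align}

Since $h_A$ and $h_B$ are $O(|\beta|)$, a positive supremum can only be approached with $|\beta|$ bounded away from zero.
Each of the two inequalities is therefore strict if its right side is positive and finite.
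By \eqref{eq:zero}, the left side of \eqref{eq:plus} is positive if $z\not\le\mu$, and that of \eqref{eq:minus} is positive if $z\not\ge\mu$.
Under these respective conditions, each inequality is thus strict unless both its sides are infinite.

\emph{Step 3: Upper tails.}
Let $z\not\le\mu$.
We claim that, for large $n$, some positive strategy for $A^n$, with wealth $S'$, satisfies
\begin{equation}
\Pr[Z_T\ge z-\delta]\le\tfrac1N\Pr[Z_{S'}\ge z+\delta] \label{eq:upper}
\end{equation}
for the wealth $T$ of every positive strategy for $B^n$.

As $U_\theta(T)\le nV_\theta(B)$, Markov's inequality bounds the left side by $2^{-nh_B(\theta)}$ whenever $0<\beta<\infty$, and hence by $2^{-nI_B^+(z-\delta)}$.
If this exponent is infinite, then the left side is zero.
Otherwise \eqref{eq:plus} is strict, and \eqref{eq:upper} follows from the first claim of Lemma~\ref{lem:tails} at the point $z+2\delta$.

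\emph{Step 4: Lower tails.}
Let $z\not\ge\mu$.
We claim that, for large $n$, some positive strategy for $A^n$, with wealth $S''$, satisfies
\begin{equation}
\Pr[Z_{S''}\le z+2\delta]\le\tfrac1N\Pr[Z_T\le z] \label{eq:lower}
\end{equation}
for all $T$ as above.

If $I_B^-(z-\delta)$ is finite, then \eqref{eq:minus} is strict, so some $\theta$ with $-\infty<\beta<0$ has $h_A(\theta)>I_B^-(z-\delta)$.
Take a strategy with $U_\theta(S'')\ge nV_\theta(A)-1$.
Markov's inequality bounds the left side of \eqref{eq:lower} by $2^{|\beta|-nh_A(\theta)}$.
The second claim of Lemma~\ref{lem:tails}, applied to $B$ at the point $z-\delta$, then gives \eqref{eq:lower}.

Otherwise $I_A^-(z+2\delta)=\infty$.
The compact convex hull of the vectors $W(Q)$ of $A$ is then disjoint from the closed convex set $\{v:v\le z+2\delta\}$.
Strict separation yields a probability vector $w$ with
\begin{equation}
V_{w,-\infty}(A)=\min_Qw\cdot W(Q)>w\cdot z+2\delta.
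\end{equation}
So some positive strategy for $A^n$ has $w\cdot Z_{S''}>w\cdot z+2\delta$ surely, and the left side of \eqref{eq:lower} is zero.

\emph{Step 5: One strategy for all grid points.}
Give weight $1/(4N)$ to each of the at most $2N$ strategies from Steps 3 and 4, and the remaining weight to the uniform strategy.
The mixture is padded.
Its wealth $S$ is at least $1/(4N)$ times that of each constituent, and $1/(4N)\ge2^{-n\delta}$ for large $n$.
Hence, for $z\in\set G$,
\begin{align}
\Pr[Z_T\ge z-\delta]&\le\tfrac1N\Pr[Z_S\ge z]&&\text{if }z\not\le\mu, \label{eq:finalup}\\
\Pr[Z_S\le z+\delta]&\le\tfrac1N\Pr[Z_T\le z]&&\text{if }z\not\ge\mu. \label{eq:finaldown}
\end{align}

Let $T$ come from a padded strategy, and let $\set U\subseteq\reals^d$ be upward closed.
If $\mu\notin\set U$, then \eqref{eq:finalup} applies to every $z\in\set G\cap\set U$.
Rounding $Z_T$ up to the grid gives
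\begin{align}
\Pr[Z_T\in\set U]&\le\sum_{z\in\set G\cap\set U}\Pr[Z_T\ge z-\delta]\\
&\le\Pr[Z_S\in\set U].
\end{align}
If $\mu\in\set U$, then \eqref{eq:finaldown} applies to every $z\in\set G\setminus\set U$.
Rounding $Z_S$ down to the grid gives
\begin{align}
\Pr[Z_S\notin\set U]&\le\sum_{z\in\set G\setminus\set U}\Pr[Z_S\le z+\delta]\\
&\le\Pr[Z_T\notin\set U].
\end{align}
In both cases $\Pr[Z_S\in\set U]\ge\Pr[Z_T\in\set U]$, so $S\succeq T$.
\end{proof}

\end{document}
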